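\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb R}\def\C{\mathbb C}\def\K{\mathbb K}
\def\J{\mathbb J}\def\L{\mathbb L}\def\S{\mathbb S}\def\G{\mathbb G}
\def\X{\mathcal X}\def\lam{\lambda}\def\Lam{\Lambda}
\def\ep{\epsilon}\def\ve{\varepsilon}\def\diag{\mathrm{diag}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Sharp norm bounds for structured eigenvalue modification\\ with no spillover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
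Let $A$ belong to the Jordan or Lie algebra of an orthosymmetric scalar product defined by a unitary matrix. Ganai and Adhikari constructed a structured perturbation that modifies the eigenvalues of $A$ on a nondegenerate invariant subspace and has no spillover on its companion subspace. Its norm can be arbitrarily large even when the eigenvalues move little and the two subspaces are orthogonal. We prove that every map of these eigenvalues that respects the spectral symmetry is realized by a structured no spillover perturbation whose singular values are weakly majorized by $(\kappa_jd_j)_j$. Here $d_j$ are the eigenvalue displacements and $\kappa_j$ are the singular values of the projector onto the subspace, both in decreasing order. The bound is sharp in all unitarily invariant norms at once. If the map is injective and preserves the order of the eigenvalues relative to the symmetry axes, then the Jordan structure and the sign characteristic can be kept as well, with an arbitrarily small increase of the bound. For matrices selfadjoint in a Hermitian form, with simple eigenvalues on the subspace, we also move eigenvalues off and onto the real axis: every attainable spectrum is reached within twice the bound, for a matching compatible with the signs.\\

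\noindent{\bf Keywords.} Structured eigenvalue problem, Jordan algebra, Lie algebra, no spillover, unitarily invariant norm, sign characteristic

\section{Introduction}

The theorems of Brauer \cite{Brauer} and Rado \cite{Perfect} show how to replace some eigenvalues of a matrix while keeping the others. For an unstructured matrix the price is at most the displacement of the eigenvalues. Indeed, adding $\diag(\mu_j-\lam_j)$ to a Schur form moves $\lam_j$ to $\mu_j$, and this perturbation has singular values $|\mu_j-\lam_j|$, however ill conditioned the eigenvectors are. The argument is not available for structured matrices, which need not have a structured Schur form; see \cite{LMX} for the Hamiltonian case. This paper shows that the conclusion survives, and determines the additional price of having no spillover.

Let $\K\in\{\R,\C\}$ and $\star\in\{T,*\}$, with $\star=T$ if $\K=\R$. Let $H\in\K^{n\times n}$ be unitary with $H^\star=\ep_1H$, $\ep_1=\pm1$, and write $B^{[\star]}=H^{-1}B^\star H$. We consider
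$$\S=\{A\in\K^{n\times n}:A^{[\star]}=\ep_2A\},$$
which is the Jordan algebra $\J$ if $\ep_2=1$ and the Lie algebra $\L$ if $\ep_2=-1$. The automorphism group is $\G=\{G\in\K^{n\times n}:G^{[\star]}G=I\}$. Similarity by an element of $\G$ preserves $\S$, the Jordan structure and the sign characteristic. Our starting point is the following result.

\begin{theorem}[Ganai and Adhikari {\cite[Theorem 2.7]{GA}}]\label{thm:GA}
Let $(X_c,\Lam_c)$ and $(X_f,\Lam_f)$ be complementary invariant pairs of $A\in\S$ with $\sigma(\ep_2\Lam_c^\star)\cap\sigma(\Lam_f)=\emptyset$. Then $X_c^\star HX_f=0$ and $M=X_c^\star HX_c$ is nonsingular. If $M\Lam_a=\ep_2\Lam_a^\star M$, then
\begin{equation}\label{eq:GA}
X_c(\Lam_a-\Lam_c)M^{-1}X_c^\star H
\end{equation}
belongs to $\S$, and adding it to $A$ replaces $\Lam_c$ by $\Lam_a$ and preserves $(X_f,\Lam_f)$.
\end{theorem}

In \cite[Theorems 3.4, 3.7 and 3.9]{GA} this is applied to a Jordan matrix $\Lam_c$, each eigenvalue of which is replaced by a scalar of the same symmetry type. All Jordan chains are then preserved. This requirement prescribes the perturbation on a basis, so it leaves no freedom to reduce the norm. The norm can be arbitrarily large for fixed old and new eigenvalues, even if $X_c^*X_f=0$ (Example \ref{ex:large}). We therefore keep the Jordan chains of the fixed eigenvalues exactly, but allow those of the modified eigenvalues to move.

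The following setting is used throughout. The pair $(X_c,\Lam_c)\in\K^{n\times p}\times\K^{p\times p}$ satisfies
\begin{equation}\label{eq:setting}
AX_c=X_c\Lam_c,\qquad M=X_c^\star HX_c\ \text{ is nonsingular}.
\end{equation}
This is weaker than the spectral hypothesis of Theorem \ref{thm:GA}. Let $\X_c$ be the range of $X_c$ and let $\X_f=\ker X_c^\star H$. Since $X_c^\star HA=\ep_2\Lam_c^\star X_c^\star H$, the subspace $\X_f$ is invariant under $A$. The projector onto $\X_c$ along $\X_f$ is $P_c=X_cM^{-1}X_c^\star H$, and we denote its nonzero singular values by $\kappa_1\ge\dots\ge\kappa_p\ge1$. A \emph{no spillover perturbation} is a matrix $\Delta A\in\S$ that vanishes on $\X_f$. It has rank at most $p$ and preserves every Jordan pair in $\X_f$.\\

\noindent{\bf Problem (P)} \textit{Given new values for the eigenvalues of $\Lam_c$, find a no spillover perturbation that produces them, retains the Jordan structure if possible, and has a norm bounded in terms of the displacements and $P_c$ alone. Determine the best such bound.}\\

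Update formulas related to (\ref{eq:GA}) are given for structured pencils in \cite{ADGK}. Alam et al.\ \cite{ABKMM} construct Hamiltonian perturbations that merge imaginary eigenvalues of opposite signs and move them off the axis, and they compute upper bounds for the required norm numerically. Saltenberger \cite{Salt} modifies one eigenvalue pair of a symplectic matrix, with bounds that contain the condition number of that pair. Recent work on nearest matrices with prescribed eigenvalues or multiplicities \cite{LSS,NP} treats them as optimization problems to be solved numerically. We are not aware of an earlier solution of {\bf (P)}.

The contributions are as follows. Let $d_1\ge\dots\ge d_p$ be the displacements. Theorem \ref{thm:main} shows that any map of the eigenvalues respecting the spectral symmetry is realized by a no spillover perturbation with
\begin{equation}\label{eq:intro}
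\nrm{\Delta A}\le\nrm{\diag(\kappa_1d_1,\dots,\kappa_pd_p,0,\dots,0)}
\end{equation}
in every unitarily invariant norm. The conditioning of the eigenvectors inside $\X_c$ does not enter, and $\X_f$ need not be known. If the map is order preserving (Definition \ref{def:order}), then, with $d_j+\ve$ in place of $d_j$, the perturbed matrix can be chosen $\G$-similar to the one of Ganai and Adhikari. Theorem \ref{thm:sharp} shows that (\ref{eq:intro}) is attained for all sequences $\kappa$ and $d$. Section \ref{sec:type} treats modifications that change the symmetry type of simple eigenvalues, for sesquilinear forms and for real matrices selfadjoint in a symmetric form.

The proof averages the Schur perturbation over the symmetries of $\S$. This is correct only to first order, so we integrate it along a curve. Projection onto the structure is familiar from structured condition numbers \cite{KKT}, and Demmel \cite{Demmel} bounds distances by integrating first order estimates. The idea of merging eigenvalues of opposite signs in Section \ref{sec:type} is taken from \cite{ABKMM}.\\

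\noindent{\bf Notation.} $s(B)$ is the decreasing list of singular values of $B$. For nonnegative lists, padded with zeros if necessary, $x\prec_wy$ means that for every $k$ the sum of the $k$ largest entries of $x$ is at most that of $y$. Products of lists are entrywise, and $d+\ve$ has entries $d_j+\ve$. We use the following standard facts \cite[Chapters II--IV]{Bhatia}.
\begin{itemize}
\item[(F1)] $s(B+C)\prec_ws(B)+s(C)$. Moreover, $s(B)\prec_wy$ if and only if $\nrm{B}\le\nrm{\diag(y)}$ for every unitarily invariant norm.
\item[(F2)] $s(BCD)\prec_ws(B)s(C)s(D)$. If $x,y,u$ are nonnegative and decreasing and $x\prec_wy$, then $ux\prec_wuy$.
\item[(F3)] For real lists $x,y$ with decreasing rearrangements $x^\downarrow,y^\downarrow$, we have $|x^\downarrow-y^\downarrow|\prec_w|x-y|$. The relation $\prec_w$ is preserved under concatenation of lists.
\end{itemize}

\section{Moving eigenvalues along prescribed paths}

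In this section we move all eigenvalues of a matrix along given paths, at a cost bounded by their speeds. The no spillover constraint is imposed in Section \ref{sec:main}.

\subsection{Unstructured case}

We first record the Schur perturbation in terms of projectors.

\begin{lemma}\label{lem:schur}
Let $C\in\C^{n\times n}$ have distinct eigenvalues $z_1,\dots,z_r$ with spectral projectors $P_1,\dots,P_r$. Let $Q_j$ be the orthogonal projector onto the range of $P_1+\dots+P_j$, and $Q_0=0$. For $v_1,\dots,v_r\in\C$ put $W=\sum_jv_j(Q_j-Q_{j-1})$. Then the singular values of $W$ are the numbers $|v_j|$, repeated according to the algebraic multiplicity of $z_j$, and $P_jWP_j=v_jP_j$ for all $j$.
\end{lemma}

\begin{proof}
The matrices $Q_j-Q_{j-1}$ are mutually orthogonal projectors with the same ranks as $P_j$, which gives the first claim. We have $Q_iP_j=P_j$ for $i\ge j$ and $P_jQ_i=0$ for $i<j$. Hence $P_j(Q_i-Q_{i-1})P_j$ equals $P_j$ if $i=j$ and vanishes otherwise.
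\end{proof}

\subsection{Structured case}

Let $\Gamma$ be the group of maps of $\C^{n\times n}$ generated by $\tau(B)=\ep_2B^{[\star]}$ and, if $\K=\R$, by complex conjugation. The generators are commuting real linear involutions. They preserve singular values because $H$ is unitary, and their common fixed set is $\S$. The group acts on scalars by $\gamma(zI)=\gamma(z)I$. If $\gamma$ acts on $\C$ as a reflection, we call its fixed line an \emph{axis}. The possibilities are as follows.
\begin{center}
\begin{tabular}{l|ll|ll}
& orbit of $z$ for $\J$ & axes & orbit of $z$ for $\L$ & axes\\ \hline
complex bilinear & $z$ & none & $\pm z$ & none\\
sesquilinear & $z,\bar z$ & $\R$ & $z,-\bar z$ & $i\R$\\
real & $z,\bar z$ & $\R$ & $\pm z,\pm\bar z$ & $\R,\ i\R$
\end{tabular}
\end{center}
A complex valued map $f$ on a $\Gamma$-invariant set of scalars is \emph{symmetric} if $f(\gamma z)=\gamma f(z)$ for all $\gamma\in\Gamma$. The eigenvalue replacements in \cite[Section 3]{GA} are symmetric.

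\begin{proposition}\label{prop:proj}
Let $C\in\S$ have spectral projectors $P_z$, $z\in\sigma(C)$. Then $\sigma(C)$ is $\Gamma$-invariant, $P_z^{[\star]}=P_{\tau z}$, and $\overline{P_z}=P_{\bar z}$ if $\K=\R$. Consequently $\sum_zv(z)P_z\in\S$ for every symmetric $v$, and the map $\mathcal P(B)=\sum_zP_zBP_z$ commutes with every $\gamma\in\Gamma$.
\end{proposition}

\begin{proof}
The matrices $P_z^{[\star]}$ are mutually annihilating idempotents that commute with $C$ and sum to $I$. Taking adjoints in $(C-zI)^nP_z=0$ gives $(C-\tau(z)I)^nP_z^{[\star]}=0$. Hence $P_z^{[\star]}=P_{\tau z}$. Conjugation is treated in the same way. The last two claims follow by reindexing the sums.
\end{proof}

The next lemma says that any symmetric velocity of the eigenvalues is produced by a structured matrix that is no larger than the Schur perturbation.

\begin{lemma}\label{lem:velocity}
In Lemma \ref{lem:schur} let $C\in\S$ and let $z_j\mapsto v_j$ be symmetric. Put
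$$V=\sum_jv_jP_j,\qquad E=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\gamma(W).$$
Then $E\in\S$ and $s(E)\prec_ws(W)$. There is a unique $K\in\C^{n\times n}$ with
\begin{equation}\label{eq:K}
E=V+KC-CK,\qquad \mathcal P(K)=0,
\end{equation}
and this matrix belongs to $\L$.
\end{lemma}

\begin{proof}
The matrix $E$ is fixed by $\Gamma$ and is an average of matrices with singular values $s(W)$. This proves the first two claims. Lemma \ref{lem:schur} gives $\mathcal P(W)=V$, and Proposition \ref{prop:proj} then gives $\mathcal P(E)=V$. Thus (\ref{eq:K}) says that $P_jKP_j=0$ and that, for $i\ne j$, the block $K_{ij}=P_iKP_j$ satisfies
$$(z_j-z_i)K_{ij}-\mathcal N_{ij}(K_{ij})=P_iEP_j,$$
where $\mathcal N_{ij}(B)=N_iB-BN_j$ and $N_j=(C-z_jI)P_j$. Since $\mathcal N_{ij}^{2n}=0$, the unique solution is
\begin{equation}\label{eq:Kij}
K_{ij}=\sum_{k=0}^{2n-1}(z_j-z_i)^{-k-1}\mathcal N_{ij}^k(P_iEP_j).
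\end{equation}
As $C,E,V\in\S$, taking adjoints shows that $-K^{[\star]}$ also satisfies (\ref{eq:K}). So does $\overline K$ if $\K=\R$. Uniqueness gives $K\in\L$.
\end{proof}

Now we integrate these velocities.

\begin{theorem}\label{thm:path}
Let $A\in\S$ have distinct eigenvalues $\lam_1,\dots,\lam_r$ with spectral projectors $P_j$. Let $z_j:[0,T]\to\C$ be continuous and piecewise linear with $z_j(0)=\lam_j$. Suppose that $\lam_j\mapsto z_j(t)$ is symmetric and injective for every $t$. Let $u(t)$ be the decreasing list of the speeds $|\dot z_j(t)|$, repeated according to algebraic multiplicity, and put
$$B(t)=A+\sum_j(z_j(t)-\lam_j)P_j .$$
Then $B(T)\in\S$, and there is $G\in\G$ such that
$$s\big(GB(T)G^{-1}-A\big)\prec_w\int_0^Tu(t)\,dt .$$
\end{theorem}

\begin{proof}
By Proposition \ref{prop:proj}, $B(t)\in\S$. For $G\in\G$ the matrix $C=GB(t)G^{-1}\in\S$ has eigenvalues $z_j(t)$ and spectral projectors $GP_jG^{-1}$. Apply Lemma \ref{lem:velocity} to $C$ with $v_j=\dot z_j(t)$. We obtain $E(t,G)\in\S$ and $K(t,G)\in\L$, while $V=G\dot B(t)G^{-1}$. On each interval where the paths are linear, these matrices depend smoothly on $(t,G)$, by the definition of $W$ and by (\ref{eq:Kij}). Since $\L$ is the Lie algebra of $\G$, the equation
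$$\dot G=K(t,G)\,G,\qquad G(0)=I,$$
has a local solution in $\G$. Along it, $C(t)=G(t)B(t)G(t)^{-1}$ satisfies
\begin{equation}\label{eq:flow}
\dot C=KC-CK+V=E,\qquad s(E)\prec_wu(t).
\end{equation}

We show that the solution extends to $[0,T]$. By (\ref{eq:flow}), $E$ and $C$ are bounded on the interval of existence. The numbers $|z_i(t)-z_j(t)|$, $i\neq j$, are bounded away from zero on $[0,T]$. By Hermite interpolation, each spectral projector of $C(t)$ is a polynomial in $C(t)$ of bounded degree whose coefficients are continuous on $[0,T]$. So these projectors are bounded, and (\ref{eq:Kij}) shows that $K$ is bounded. By Gronwall's inequality $G(t)$ is bounded. As $\G$ is closed in $\K^{n\times n}$, the solution stays in a compact subset of $\G$ and hence exists on $[0,T]$.

Finally $C(T)-A=\int_0^TE\,dt$, and the claim follows from (\ref{eq:flow}) and (F1).
\end{proof}

\section{Modifying eigenvalues with no spillover}\label{sec:main}

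In this section we solve {\bf (P)} for symmetric maps. First we reduce the problem to size $p$ in such a way that the matrix of the scalar product stays unitary.

\begin{lemma}\label{lem:reduce}
Assume (\ref{eq:setting}). There are a unitary $H_0\in\K^{p\times p}$ with $H_0^\star=\ep_1H_0$ and a matrix $Y\in\K^{n\times p}$ with range $\X_c$ and $Y^\star HY=H_0$ for which the following hold. Here $\S_0$ and $\G_0$ are defined by $H_0$, and $\Phi(E)=YEH_0^{-1}Y^\star H$.
\begin{itemize}
\item[(a)] $AY=YA_0$ with $A_0\in\S_0$ similar to $\Lam_c$.
\item[(b)] The no spillover perturbations are exactly the matrices $\Phi(E)$ with $E\in\S_0$, and $(A+\Phi(E))Y=Y(A_0+E)$.
\item[(c)] $s(\Phi(E))\prec_w\kappa\,s(E)$.
\item[(d)] If $G_0\in\G_0$, then $G=I-P_c+\Phi(G_0)$ belongs to $\G$, is the identity on $\X_f$, and satisfies $GY=YG_0$.
\end{itemize}
\end{lemma}

\begin{proof}
The projector $P_c$ does not depend on the basis of $\X_c$, so we may assume $X_c^*X_c=I$. Then $X_c^\star H$ has orthonormal rows and $\kappa=s(M^{-1})$. Let $M=H_0R^2$ be the polar decomposition, with $R$ positive definite. Since $M^\star=\ep_1M$,
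$$(R^\star)^2H_0^\star=(H_0RH_0^{-1})^2(\ep_1H_0).$$
Both sides are products of a positive definite and a unitary matrix. Uniqueness gives $H_0^\star=\ep_1H_0$ and $R^\star=H_0RH_0^{-1}$. Thus $M=R^\star H_0R$, and we take $Y=X_cR^{-1}$.

The matrix $A_0=R\Lam_cR^{-1}$ satisfies $H_0A_0=Y^\star HAY=\ep_2Y^\star A^\star HY=\ep_2A_0^\star H_0$, which proves (a). Direct multiplication gives
$$\Phi(E)\Phi(F)=\Phi(EF),\quad \Phi(E)^{[\star]}=\Phi(H_0^{-1}E^\star H_0),\quad \Phi(I)=P_c,\quad\Phi(E)Y=YE,$$
and $\Phi(E)$ vanishes on $\X_f$. This proves (d) and shows that $\Phi(\S_0)$ consists of no spillover perturbations. Conversely, a no spillover perturbation satisfies $\Delta A=\Delta A\,P_c$, and taking adjoints gives $\Delta A=P_c\,\Delta A$. Hence $\Delta A=\Phi(E)$ with $E=H_0^{-1}Y^\star H\Delta A\,Y\in\S_0$. This proves (b).

The nonzero singular values of $\Phi(E)$ are those of $R^{-1}EH_0^{-1}(R^{-1})^\star$. Since $s(R^{-1})^2=\kappa$, (c) follows from (F2).
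\end{proof}

Eigenvalues on an axis cannot avoid each other while they move. To handle this we split them first. Put $e=2$ if $\K=\R$, $\ep_1=-1$ and $\ep_2=1$, and $e=1$ otherwise.

\begin{lemma}\label{lem:split}
Let $\lam$ be an eigenvalue of $A\in\S$ on an axis, with $\lam\ne0$ if there are two axes. There are arbitrarily small perturbations in $\S$ that split $\lam$ into distinct eigenvalues on the same axis, each of algebraic multiplicity $e$, and vanish on the root subspaces of all eigenvalues outside the orbit $\Gamma\lam$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:proj}, the spectral projector for $\Gamma\lam$ is selfadjoint and has entries in $\K$. So we may work on its range, in any basis, and extend the perturbation by zero on its kernel. For real $\lam$, small $\delta>0$ and small real $\delta'$, the matrix
\begin{equation}\label{eq:tri}
J_k(\lam)+\delta J_k(0)^T+\delta'I
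\end{equation}
is close to the Jordan block $J_k(\lam)$ and has the distinct real eigenvalues $\lam+\delta'+2\sqrt\delta\cos\frac{j\pi}{k+1}$, $1\le j\le k$. It is selfadjoint with respect to $\pm Z_k$, where $Z_k$ is the reverse identity. By choosing $\delta'$ separately for each block, we make the eigenvalues of different blocks distinct.

In the sesquilinear case we multiply $H$ and $A$ by $i$ if necessary, so that $\ep_1=\ep_2=1$. In this case, and in the real case with $\ep_1=\ep_2=1$, the pair $(A,H)$ is in a suitable basis a direct sum of pairs $(J_k(\lam),\pm Z_k)$ \cite[Chapters 5 and 6]{GLR}. We apply (\ref{eq:tri}) to each summand.

In the real case with $\ep_1=-1$ and $\ep_2=1$, there is a real basis in which
$$A=\diag(B,\ep_2B^T),\qquad H=\mat{0&I\\ \ep_1I&0},$$
with $B$ in Jordan form \cite{FMMX}. The same holds for real $A\in\L$ and real $\lam\ne0$, with $\sigma(B)=\{\lam\}$, since the root subspaces of $\lam$ and $-\lam$ are neutral and dual to each other. Every real $B$ gives a structured matrix, so we apply (\ref{eq:tri}) to the blocks of $B$.

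Finally, let $A\in\L$ be real and let $\lam\ne0$ be imaginary. The sesquilinear case, applied to the form $y^*Hx$, gives a suitable complex perturbation $E=P_\lam EP_\lam$. Since $\overline E=P_{\bar\lam}\overline EP_{\bar\lam}$, the real matrix $E+\overline E\in\L$ has the required properties.
\end{proof}

\begin{definition}\label{def:order}
A symmetric map $f$ is \emph{order preserving} if it is injective, is strictly increasing along each axis, and sends each point off the axes into its own connected component of the complement of the axes.
\end{definition}

For a symmetric map $f$ on $\sigma(\Lam_c)$, let $\Delta_f$ denote the perturbation (\ref{eq:GA}) with
$$\Lam_a=\Lam_c+\sum_{\lam}(f(\lam)-\lam)\Pi_\lam,$$
where $\Pi_\lam$ are the spectral projectors of $\Lam_c$. This is the chain preserving perturbation of \cite[Section 3]{GA}. We can now state the main result.

\begin{theorem}\label{thm:main}
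Let $A\in\S$ and assume (\ref{eq:setting}). Let $\lam_1,\dots,\lam_p$ be the eigenvalues of $\Lam_c$ with multiplicities, let $f$ be a symmetric map on them, and let $d$ be the decreasing rearrangement of the numbers $|f(\lam_j)-\lam_j|$.
\begin{itemize}
\item[(a)] There is a no spillover perturbation $\Delta A$ such that $A+\Delta A$ has the eigenvalues $f(\lam_1),\dots,f(\lam_p)$ on $\X_c$ and
$$s(\Delta A)\prec_w(\kappa_1d_1,\dots,\kappa_pd_p).$$
In particular, $\|\Delta A\|_2\le\|P_c\|_2\,d_1$ and $\|\Delta A\|_F^2\le\sum_j\kappa_j^2d_j^2$.
\item[(b)] Suppose that $f$ is order preserving and $\ve>0$. Then there is $G\in\G$, equal to the identity on $\X_f$, such that
$$\Delta A=G(A+\Delta_f)G^{-1}-A$$
is a no spillover perturbation with $s(\Delta A)\prec_w\kappa\,(d+\ve)$. Thus $G$ maps the Jordan chains of $A$ in $\X_c$ to Jordan chains of $A+\Delta A$ for the new eigenvalues, and preserves their scalar products. One can take $\ve=0$ if $\lam\mapsto(1-t)\lam+tf(\lam)$ is injective for all $t\in[0,1]$.
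\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduce} and (F2), it suffices to prove the theorem for $A_0$ and $H_0$. So assume $p=n$, $X_c=I$ and $\kappa_j=1$.

(b) Let $\mathcal W$ be the real vector space of symmetric maps on $\sigma(A)$ that vanish on the axes. For $w\in\mathcal W$ consider the paths
$$z_\lam(t)=(1-t)\lam+tf(\lam)+\min(t,1-t)\,w(\lam),\qquad0\le t\le1 .$$
The map $\lam\mapsto z_\lam(t)$ is symmetric. We claim that it is injective for all $t$, for some arbitrarily small $w$.

Paths starting on the same axis stay on it, and do not meet because $f$ is strictly increasing there. If there are two axes, a path starting at $\lam\ne0$ on one of them cannot reach $0$, since it would meet the path of $-\lam$. For small $w$, a path starting off the axes stays in its component, which is open and convex.

It remains to consider $\lam\ne\lam'$ in the same component. The real linear map $w\mapsto w(\lam)-w(\lam')$ from $\mathcal W$ to $\C$ is onto. Indeed, if there is an axis, the two points lie in different orbits and their values can be chosen freely. If there is none, the only constraint is that $w$ is odd when $\S=\L$, and this does not affect surjectivity. There is no collision at $t=0$ or $t=1$. A collision at some $t\in(0,1)$ forces $w(\lam)-w(\lam')$ to lie on a fixed piecewise smooth curve, which has measure zero in $\C$. So almost every small $w$ avoids all collisions, and the claim follows.

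Choose such a $w$ with $|w|\le\ve$. Then $|\dot z_\lam|\le|f(\lam)-\lam|+\ve$, and Theorem \ref{thm:path} gives (b), since $B(1)=A+\Delta_f$. If the straight paths do not collide, we take $w=0$.

(a) We approximate the data by data to which (b) applies. Fix $\ve>0$.

First, for each eigenvalue $\lam$ off the axes, reflect $f(\lam)$ in the axes so that it lies in the closure of the component containing $\lam$. The new map is symmetric and no displacement increases. The list of targets is unchanged, because eigenvalues in the same orbit have the same multiplicity.

Next, use Lemma \ref{lem:split} to replace $A$ by $A'\in\S$, with $\|A'-A\|_2\le\ve$, whose eigenvalues on the axes all have multiplicity $e$ and lie within $\ve$ of those they come from. If there are two axes, the eigenvalue $0$ is left as it is; its target is necessarily $0$, and we exclude it from the next step. Give each new eigenvalue the target of the one it comes from. On each axis, reassign these targets so that they are matched with the eigenvalues in increasing order. If there are two axes, both lists are symmetric about $0$, so the new assignment is odd and hence still symmetric. By (F3) the displacements are now weakly majorized by $d+\ve$.

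Finally, move the targets symmetrically by at most $\ve$, so that they become distinct, those of the eigenvalues on each axis become strictly increasing, and the others lie in the open components. The resulting map on $\sigma(A')$ is order preserving. Part (b) now gives $E_\ve\in\S$ with $s(E_\ve)\prec_wd+4\ve$ such that the eigenvalues of $A+E_\ve$ can be matched within $\ve$ to $f(\lam_1),\dots,f(\lam_p)$. Any limit point of $E_\ve$ as $\ve\to0$ has the properties required in (a).
\end{proof}

If, as in Rado's theorem, only the remaining eigenvalues have to be preserved and not their Jordan chains, we may take $X_c=I$ and let $f$ fix those eigenvalues. The factor $\kappa$ then disappears.

\begin{corollary}\label{cor:rado}
Let $A\in\S$ have eigenvalues $\lam_1,\dots,\lam_n$ and let $f$ be a symmetric map on them. There is $\Delta A\in\S$ such that $A+\Delta A$ has eigenvalues $f(\lam_1),\dots,f(\lam_n)$ and
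$\nrm{\Delta A}\le\nrm{\diag(f(\lam_j)-\lam_j)}$
for every unitarily invariant norm.
\end{corollary}

\begin{remark}
The order condition in Theorem \ref{thm:main}(b) concerns only the eigenvalues of $\Lam_c$, which may pass those on $\X_f$ freely. For complex bilinear forms it reduces to injectivity. In general it cannot be dropped (Example \ref{ex:cross}). We do not know whether the sizes of the Jordan blocks alone, without the signs, can always be kept at the same cost when eigenvalues with different Jordan structures cross on an axis.
\end{remark}

The next theorem shows that all the inequalities in Theorem \ref{thm:main}(a) can be equalities for an optimal perturbation.

\begin{theorem}\label{thm:sharp}
Let $\kappa_1\ge\dots\ge\kappa_p\ge1$ and $d_1\ge\dots\ge d_p\ge0$ be arbitrary, let $H=\diag(I_p,-I_p)$, and let the form be real or sesquilinear. There are $A\in\J$, an invariant pair satisfying (\ref{eq:setting}) and an order preserving map $f$, with these values of $\kappa$ and $d$, such that every no spillover perturbation producing the eigenvalues $f(\lam_j)$ on $\X_c$ satisfies $\kappa d\prec_ws(\Delta A)$.
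\end{theorem}

\begin{proof}
Choose $\theta_j$ with $\cos2\theta_j=1/\kappa_j$, and choose $0<\lam_1<\dots<\lam_p$ such that $f(\lam_j)=\lam_j+d_j$ is strictly increasing. Put
$$X_c=\mat{\diag(\cos\theta_j)\\ \diag(\sin\theta_j)},\qquad\Lam_c=\diag(\lam_j),\qquad A=X_c\Lam_cM^{-1}X_c^*H .$$
Then $X_c^*X_c=I$, $M=\diag(1/\kappa_j)$ and $A\in\J$. In Lemma \ref{lem:reduce} we have $H_0=I$ and $A_0=\Lam_c$. So $\Delta A=\Phi(E)$ with $E$ Hermitian, and the nonzero singular values of $\Delta A$ are those of $M^{-1/2}EM^{-1/2}$.

The sum of $k$ diagonal entries of the Hermitian matrix $\Lam_c+E$ is at least the sum of its $k$ smallest eigenvalues. Hence $\sum_{j\le k}E_{jj}\ge\sum_{j\le k}d_j$ for every $k$. Since $\kappa$ is positive and decreasing, summation by parts gives
$$\sum_{j\le k}\kappa_jd_j\le\sum_{j\le k}\kappa_jE_{jj}\le\sum_{j\le k}s_j(\Delta A).$$
The last step uses that $\kappa_jE_{jj}$ are the diagonal entries of $M^{-1/2}EM^{-1/2}$.
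\end{proof}

\begin{remark}
The spectral norm bound is attained for every type of form and both algebras. Take $H=\diag(H_0,-H_0)$ and $X_c=\mat{\cos\theta\,I&\sin\theta\,I}^T$ with $\cos2\theta=1/\kappa_1$. Then $\|\Phi(E)\|_2=\kappa_1\|E\|_2$. Let $A=\Phi(A_0)$ with $A_0\in\S_0$ normal, and let $d_1$ be at most half the smallest gap between distinct eigenvalues of $A_0$. The Bauer--Fike theorem then forces $\|E\|_2\ge d_1$.
\end{remark}

\section{Moving eigenvalues off and onto the axis}\label{sec:type}

A symmetric map keeps every eigenvalue on an axis on that axis, and so do the replacements in \cite[Section 3]{GA}. In this section we remove this restriction. We assume that $H=H^*$, that $\S=\J$, and that the form is sesquilinear or real. After multiplication by $i$, this covers all sesquilinear classes, including complex Hamiltonian matrices.

The \emph{sign} of a simple real eigenvalue of $\Lam_c$ is the sign of $x^*Hx$ for an eigenvector $x\in\X_c$. A \emph{nested pairing} is a family of disjoint pairs $\{\lam,\lam'\}$ of real eigenvalues of opposite signs with the following property: every real eigenvalue strictly between $\lam$ and $\lam'$ belongs to a pair lying strictly between $\lam$ and $\lam'$.

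\begin{lemma}\label{lem:leave}
Assume (\ref{eq:setting}), let the real eigenvalues of $\Lam_c$ be simple, and fix a nested pairing. Let $h$ be the decreasing list that contains the half-length $|\lam'-\lam|/2$ twice for each pair, padded with zeros to length $p$. For every $\ve>0$ there is a no spillover perturbation with $s(\Delta A)\prec_w\kappa(h+\ve)$ that replaces each pair by two conjugate nonreal eigenvalues within $\ve$ of its midpoint, simple on $\X_c$, and keeps the other eigenvalues.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:reduce} we may assume $X_c=I$. Move each pair $\lam<\lam'$ along $\lam+t$, $\lam'-t$ until its members meet, and keep all other eigenvalues at rest. Nested intervals remain strictly nested, disjoint intervals remain disjoint, and unpaired real eigenvalues lie outside all the intervals. So the only collisions are those between partners. They occur at the distinct half-lengths $t_1<t_2<\cdots$.

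Apply Theorem \ref{thm:path} on $[0,t]$ with $t<t_1$. The signs are preserved, since the eigenvectors are transformed by an element of $\G$. The bound is uniform in $t$, so we may pass to a limit along a sequence $t\to t_1$. The limit matrix has a double eigenvalue $m$ at the midpoint of each pair of half-length $t_1$, and its other real eigenvalues are simple. The spectral projector $P$ of a colliding pair converges, and the Hermitian matrix $HP$ has constant rank, hence constant inertia. Thus the form is indefinite on the root subspace of $m$. By the same argument, the simple eigenvalues keep their signs.

This two-dimensional root subspace contains a neutral eigenvector: any neutral vector if $m$ is semisimple, and the head of the Jordan chain otherwise. So it has a basis with Gram matrix $Z_2$ in which the limit matrix is the first of
$$\mat{m&\beta\\0&m},\qquad\mat{m&\beta'\\-\delta\beta'&m},$$
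with $\beta$ real. Replace it by the second, where $\beta'\ne0$ is real and close to $\beta$ and $\delta>0$ is small. This is an arbitrarily small perturbation in $\J$. It produces the eigenvalues $m\pm i\sqrt\delta\,|\beta'|$, which we may choose different from all the others.

Keep these eigenvalues at rest and repeat the argument on $[t_1,t_2]$, and so on. At time $t$ exactly $\#\{j:h_j>t\}$ eigenvalues move, each at unit speed. Apart from the arbitrarily small corrections, the sum of the $k$ largest singular values of the total perturbation is therefore at most
$$\int_0^\infty\min\big(k,\#\{j:h_j>t\}\big)\,dt=h_1+\dots+h_k .\qedhere$$
\end{proof}

Suppose now that $\Lam_c$ has simple eigenvalues $\lam_1,\dots,\lam_p$. A numbering $\mu_1,\dots,\mu_p$ of a list of targets is \emph{admissible} if the indices can be partitioned into
\begin{itemize}
\item[(i)] singletons $\{j\}$ with $\lam_j,\mu_j\in\R$;
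\item[(ii)] pairs $\{j,k\}$ with $\lam_k=\overline{\lam_j}\notin\R$ and $\mu_k=\overline{\mu_j}$;
\item[(iii)] \emph{leaving} pairs, with $\lam_j,\lam_k\in\R$ and $\mu_k=\overline{\mu_j}\notin\R$, whose eigenvalues form a nested pairing;
\item[(iv)] \emph{landing} pairs, with $\lam_k=\overline{\lam_j}\notin\R$ and $\mu_j,\mu_k\in\R$.
\end{itemize}
Let $\ell\in\{1,2,3\}$ be one plus the number of the types (iii) and (iv) that occur.

\begin{theorem}\label{thm:type}
Assume (\ref{eq:setting}), let $\Lam_c$ have simple eigenvalues, and let $M$ have inertia $(p_+,p_-)$.
\begin{itemize}
\item[(a)] For every admissible numbering there is a no spillover perturbation that produces the eigenvalues $\mu_1,\dots,\mu_p$ on $\X_c$ and satisfies $s(\Delta A)\prec_w\ell\,\kappa d$. Here $d$ is the decreasing rearrangement of the numbers $|\mu_j-\lam_j|$.
\item[(b)] A list of $p$ scalars is produced on $\X_c$ by some no spillover perturbation if and only if it is closed under conjugation and has at most $\min(p_+,p_-)$ entries in the open upper half-plane. Every such list has an admissible numbering with $\ell\le2$.
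\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduce} we may assume $X_c=I$.

(a) Fix $\ve>0$ and proceed in three stages.
\begin{enumerate}
\item If there are leaving pairs, use Lemma \ref{lem:leave} to replace each of them by nonreal eigenvalues near $(\lam_j+\lam_k)/2$.
\item If there are landing pairs, use Theorem \ref{thm:main}(a) to move both members of each to $(\mu_j+\mu_k)/2$, keeping the other eigenvalues. Then make all real eigenvalues simple by Lemma \ref{lem:split}, moving them by at most $\ve$.
\item All eigenvalues are now simple, and sending them to their targets is a symmetric map. Apply Theorem \ref{thm:main}(a).
\end{enumerate}
An index of type (i) or (ii) moves only in the last stage, up to $\ve$. Up to $\ve$, each member of a leaving pair moves by $|\lam_j-\lam_k|/2$ in the first stage and by $|\mu_j-(\lam_j+\lam_k)/2|$ in the last. Since $|\mu_j-\lam_k|=|\mu_k-\lam_k|$, the triangle inequality bounds both numbers by
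$$x=\tfrac12\big(|\mu_j-\lam_j|+|\mu_k-\lam_k|\big).$$
The same bound holds for the two moves of a landing pair, with the roles of $\lam$ and $\mu$ exchanged. Now $(x,x)\prec_w(|\mu_j-\lam_j|,|\mu_k-\lam_k|)$. So in each of the $\ell$ stages the singular values of the perturbation are weakly majorized by $d+O(\ve)$. Adding the stages and taking a limit point as $\ve\to0$ proves (a).

(b) The spectrum of a matrix in $\J$ is closed under conjugation. By Proposition \ref{prop:proj}, applied to the form $y^*Hx$, the root subspaces for the open upper half-plane span a neutral subspace. Its dimension is at most $\min(p_+,p_-)$, which proves necessity.

Conversely, let $\Lam_c$ have $q_0$ nonreal conjugate pairs and let the list have $q\le\min(p_+,p_-)$. If $q\le q_0$, types (i), (ii) and (iv) suffice. Suppose $q>q_0$. Each conjugate pair of eigenvalues contributes inertia $(1,1)$, so there are $p_+-q_0$ real eigenvalues of positive sign and $p_--q_0$ of negative sign. We can therefore remove, $q-q_0$ times in succession, two real eigenvalues of opposite signs that are adjacent among those not yet removed. The removed pairs form a nested pairing, and types (i), (ii) and (iii) suffice. In both cases $\ell\le2$, and (a) applies.
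\end{proof}

We do not claim that the factor $\ell$ is optimal. If the aim is only to clear the axis, Lemma \ref{lem:leave} gives an optimal bound. For complex Hamiltonian matrices this is the distance to bounded-realness studied in \cite{ABKMM}.

\begin{theorem}\label{thm:clear}
Let $H$ have signature zero, and let $A\in\J$ have at least one real eigenvalue, all of them simple. Let $\phi(t)$ be the sum of the signs of the real eigenvalues less than $t$, and let $2h$ be the length of the longest interval on which $\phi\ne0$. Then
$$\inf\{\|\Delta A\|_2:\Delta A\in\J,\ \sigma(A+\Delta A)\cap\R=\emptyset\}\le h .$$
Equality holds for some matrix in $\J$ with the same eigenvalues and signs as $A$.
\end{theorem}

\begin{proof}
The signs sum to the signature of $H$, so $\phi$ vanishes outside a bounded set. For $k\ge1$, pair the two endpoints of each component of $\{\phi\ge k\}$ and of $\{\phi\le-k\}$. This is a nested pairing of all real eigenvalues with largest half-length $h$. Lemma \ref{lem:leave} with $X_c=I$ gives the inequality.

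For equality, let $a<b$ be the endpoints of a longest interval and put $m=(a+b)/2$. Replacing $H$ by $-H$ if necessary, assume $\phi>0$ on $(a,b)$. We construct a direct sum of $2\times2$ blocks $(A_k,H_k)$, one for each pair.

For $\{a,b\}$, and for each real pair outside $[a,b]$, let $A_k$ be diagonal and let $H_k$ be the diagonal matrix of the two signs. Then $H_k(mI-A_k)$ equals $hI$ for $\{a,b\}$, and has one eigenvalue greater than $h$ in the other cases. Write each remaining pair, real or conjugate, as $c\pm\sqrt\omega$ with $c,\omega$ real, and put
$$A_k=\mat{c&-h\\-\omega/h&c},\qquad H_k=Z_2,\qquad H_k(mI-A_k)=\mat{\omega/h&m-c\\m-c&h}.$$
The last matrix has an eigenvalue at least $h$. If $\omega>0$, the eigenvector $(h,\sqrt\omega)^T$ of $c-\sqrt\omega$ has positive sign and the other eigenvector has negative sign, as required for a pair inside $(a,b)$.

The direct sum of the $H_k$ is Hermitian and unitary with signature zero, so after a unitary change of basis over $\K$ it equals $H$. We obtain $A'\in\J$ with the prescribed eigenvalues and signs such that $H(mI-A')$ has at least $n/2+1$ eigenvalues not less than $h$. Let $\Delta A\in\J$ with $\|\Delta A\|_2<h$. The Hermitian matrix $H(tI-A'-\Delta A)$ has more than $n/2$ positive eigenvalues at $t=m$, and exactly $n/2$ for large $t$. Hence it is singular for some real $t$, and $A'+\Delta A$ has a real eigenvalue.
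\end{proof}

\section{Examples}

We give two examples in closed form. The first compares Theorem \ref{thm:main} with formula (\ref{eq:GA}), and the second shows the role of the order condition.

\begin{example}\label{ex:large}
For $\rho\ge1$ consider the real matrices
$$H=\mat{0&1&0\\1&0&0\\0&0&1},\qquad A=\mat{0&\rho&0\\1/\rho&0&0\\0&0&5}\in\J,\qquad X_c=\mat{1&0\\0&1\\0&0}.$$
Here $\kappa=(1,1)$ and $\Lam_c$ has eigenvalues $\pm1$. Let $f(\pm1)=\pm2$, so that $d=(1,1)$. Then $\Delta_f=\diag(\Lam_c,0)$ has spectral norm $\rho$, which is unbounded, whereas Theorem \ref{thm:main} guarantees norm at most $1$.

The construction can be carried out by hand. In Lemma \ref{lem:velocity} the matrix $W$ is real symmetric with trace zero, so its average $E$ is a multiple of $Z_2$. Hence $\Delta A=\diag(\theta Z_2,0)$, where $\theta>0$ solves $(\rho+\theta)(1/\rho+\theta)=4$. That is,
$$\|\Delta A\|_2=\theta=\frac6{\alpha+\sqrt{\alpha^2+12}},\qquad\alpha=\rho+1/\rho .$$
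For $\rho=1$ this equals the bound $1$. For $\rho=100$ it is about $0.03$, while $\|\Delta_f\|_2=100$. Both perturbations preserve the eigenpair $(5,e_3)$ and the signs.
\end{example}

\begin{example}\label{ex:cross}
With the same matrices let $f(\pm1)=\mp1$. This map is symmetric and injective but reverses the order. The leading $2\times2$ block of $HA$ is $\diag(1/\rho,\rho)$, and that of $H(A+\Delta_f)$ is its negative. Let $G\in\G$ be the identity on $\X_f$. Then $G$ is block diagonal, and the leading block of
$$HG(A+\Delta_f)G^{-1}=G^{-T}H(A+\Delta_f)G^{-1}$$
is negative definite. Comparing the $(2,2)$ entries gives $\|G(A+\Delta_f)G^{-1}-A\|_2\ge\rho$, although $\kappa_1d_1=2$. So Theorem \ref{thm:main}(b) fails without the order condition.
\end{example}

\noindent{\bf Conclusion.}
Every symmetric modification of the eigenvalues on a nondegenerate invariant subspace is realized by a structured no spillover perturbation with $s(\Delta A)\prec_w\kappa d$. This bound is sharp in the worst case, although the perturbation need not be minimal for each individual matrix. For order preserving modifications the Jordan structure and the sign characteristic are retained at arbitrarily little extra cost. For sesquilinear forms, and for real matrices selfadjoint in a symmetric form, simple eigenvalues can also be moved off and onto the axis with a bound of the same kind.

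\end{document}
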